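# Worst-Case Convergence Rates on the Sphere Under Cauchy Mutations with Surplus Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cauchy mutations in dimension $\ell$ are usually either spherically symmetric or built from $\ell$ independent Cauchy variables, and the second choice is slower on the sphere function. Here it is asked how many independent Cauchy variables remove this loss if they may be attached to arbitrary fixed directions. Suppose that $\ell+k$ variables are used, with $\log^2\ell\le k\le\ell$, and that their directions and weights are chosen optimally. Then the $(1+1)$–EA with the 1/5 success rule (fixed adaptation factors) needs $\Theta(\ell^2/k)$ expected iterations to gain its first order of magnitude from the worst starting point. The coordinate axes together with $k$ random directions attain this order, and each further order of magnitude then costs $O(\ell^2/k)$. For the $(1,\lambda)$–EA with fixed $\lambda\ge3$ and optimal step size, the best relative progress per step that can be guaranteed at all locations is $\Theta((k+\log^2\ell)/\ell^2)$ for every $0\le k\le\ell$. Both results rest on two-sided estimates that hold for arbitrary directions and weights.

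## 1 Introduction

Evolutionary algorithms (EAs) in $\mathbb R^\ell$ traditionally use Gaussian mutations [1]. Cauchy mutations were proposed as a means of leaving local minima [2], and Rudolph [3] examined what they cost near a minimum, with $f(x)=x'x$ as the model. He compared two multivariate versions. Under the spherical version, the time to reduce the error by a fixed factor grows linearly in $\ell$. For the version with independent components he derived an approximate relative progress per step proportional to $\|\theta\|_1^2/(\ell^2\|\theta\|_2^2)$ at location $\theta$, and he observed quadratic running times. Independent components with finite fourth moments cause no such loss in the asymptotic theory of [4]. Experiments indicate that the independent Cauchy version nevertheless pays off on separable multimodal functions, because its long jumps follow the axes [5, 6].

These two versions are the extremes of one family. Attach an independent Cauchy variable to each of $m$ fixed directions and add the results. The $\ell$ coordinate axes give the independent version, while the spherical version is the limit of many evenly spread directions [7]. Obuchowicz and Prętki have studied isotropic stable mutations [8] as well as stable mutations with finitely many directions [9]. But it does not seem to have been asked how the attainable speed depends on $m$. The rigorous analyses of the success rule in high dimension [10, 11, 12] concern Gaussian mutations. One might expect a pessimistic answer: it takes exponentially many vectors to approximate every direction well, and in deterministic direct search no choice of polling directions improves the factor $\ell^2$ in the standard complexity bound [13].

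It turns out that few directions suffice, and that the trade-off has a simple form. For $m=\ell+k$ with $\log^2\ell\le k\le\ell$, the best worst-case time for one order of magnitude under the success rule is of order $\ell^2/k$. Thus any fixed percentage of extra directions restores linear scaling, whereas $o(\ell)$ extra directions cannot, however they are placed. The upper bound holds over any number of orders of magnitude. The lower bound concerns the first order of magnitude from the worst starting point.

The geometry behind this result is that of the almost Euclidean sections of Kashin [14] and of Garnaev and Gluskin [15]. Combined with the ratio of norms from [3], their theory would suggest the time $(\ell^2/k)\log(e\ell/k)$. The true progress contains an additional entropy factor, which is contributed by the Cauchy tails and cancels this logarithm.

Section 2 introduces the family and estimates the effect of a single mutation. Section 3 derives convergence rates and running times for given directions. The directions are optimized in Section 4, and Section 5 concludes.

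## 2 Cauchy Mutations with Arbitrary Directions

The task is to minimize $f(x)=x'x$ on $\mathbb R^\ell$ with $\ell\ge2$. The Euclidean norm is written $\|\cdot\|$, logarithms are natural, and $\log_+x=\max\{\log x,0\}$. The relation $x\lesssim y$ means $x\le Ky$ with a constant $K$ that depends at most on the fixed parameters $q$, $\lambda$ and $\beta$ introduced below. In particular, $K$ does not depend on the dimension, the directions or the weights. The relation $x\asymp y$ means $x\lesssim y\lesssim x$.

### 2.1 Definitions

**Definition 1**
Let $u_1,\dots,u_m$ be unit vectors spanning $\mathbb R^\ell$, let $w_1,\dots,w_m>0$ with $\sum_jw_j=1$, and let $C_1,\dots,C_m$ be independent standard Cauchy variables. Then
$$Z=\sum_{j=1}^m w_jC_ju_j$$
is called a *Cauchy mutation with surplus* $k=m-\ell$. □

Up to scale, this covers every linear image of full rank of a vector of independent Cauchy variables.

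A parent $\theta\ne0$ produces the offspring $\theta+\eta Z$, where $\eta>0$ is the step size. Its improvement is
$$D=\|\theta\|^2-\|\theta+\eta Z\|^2=-2\eta\,\theta'Z-\eta^2\|Z\|^2 .$$
The $(1+1)$–EA accepts the offspring if $D>0$, so that its actual step is $S=\eta Z\,1_{\{D>0\}}$. Let $p=\mathsf P\{D>0\}$ be the success probability and $g=\mathsf E[\max\{D,0\}]$ the expected gain.

Put $a_j=u_j'\theta$ and
$$N(\theta)=\sum_jw_j|a_j|,\qquad G(\theta,\eta)=\eta\sum_jw_j|a_j|\log\Big(e+\frac{|a_j|}{\eta}\Big).$$
Then $N$ is a norm with $N(\theta)\le\|\theta\|$, and $\theta'Z$ is distributed as $N(\theta)\,C_1$. The function $G$ increases in $\eta$, whereas $G/\eta$ decreases in $\eta$ and is at least $N$. Two values of $G$ will govern the convergence rates.

**Definition 2**
Let $R(\theta)=G(\theta,N(\theta))$, and let $\Lambda(\theta)$ be the unique positive solution of $G(\theta,\Lambda)=\Lambda^2$. □

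Both $R$ and $\Lambda^2$ are homogeneous of degree two. The monotonicity properties of $G$ give $N\le\Lambda\le R/N$, and hence
$$N^2\le R\le\Lambda^2\le R\,\log\big(e+\|\theta\|/N\big).\tag{1}$$
The numbers $\pi_j=w_j|a_j|/N$ form a probability vector, and
$$R=N^2\sum_j\pi_j\log\Big(e+\frac{\pi_j}{w_j}\Big)\asymp N^2\Big(1+\sum_j\pi_j\log\frac{\pi_j}{w_j}\Big).\tag{2}$$
Here the lower bound follows from $\log(e+x)\ge\max\{1,\log x\}$. The upper bound follows from Jensen's inequality, which gives $\sum_j\pi_j\log(1+ew_j/\pi_j)\le\log(1+e)$.

### 2.2 Estimates for a Single Mutation

The first result says that $\|Z\|$ is of order one and that $D$ is spread over a range of at least $\eta^2$.

**Lemma 1**
Let $W=\sum_{j\in J}w_jC_ju_j$ for some index set $J$.

(a) $\mathsf P\{\|W\|>r\}\le2/r$ for all $r>0$.

(b) If $\sum_{j\in J}w_j\ge1/2$, then $\mathsf P\{\,|\,\|W+z\|^2-t\,|\le\varepsilon\}\le3\sqrt\varepsilon$ for all $z\in\mathbb R^\ell$, $t\in\mathbb R$ and $\varepsilon>0$.

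*Proof:* (a) One has $\mathsf P\{|w_jC_j|>r\}\le2w_j/(\pi r)$, and $w_jC_j$ truncated at $r$ is centered with variance at most $2w_jr/\pi$. The union bound and Chebyshev's inequality give the bound $4/(\pi r)$.

(b) Write $C_j=X_j/|\tilde X_j|$ with independent standard normal variables, and put $M=\max_{j\in J}w_j/|\tilde X_j|$. Condition on all these variables except the numerator $X$ at the maximizing index. Then $\|W+z\|^2=M^2(X-x_0)^2+\text{const}$ for some $x_0$. The event confines $X$ to a set of length at most $2\sqrt{2\varepsilon}/M$, so its conditional probability is at most $2\sqrt{\varepsilon/\pi}/M$.

The hazard rate of $|X|$ increases from $\sqrt{2/\pi}$, so $\mathsf P\{|X|>x\}\le\exp(-\sqrt{2/\pi}\,x)$. Therefore
$$\mathsf E[1/M]=\int_0^\infty\prod_{j\in J}\mathsf P\{|\tilde X_j|>w_jx\}\,dx\le\sqrt{2\pi},$$
and the claim follows. □

The choice $z=\theta/\eta$ and $t=\|z\|^2$ yields
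$$\mathsf P\{|D|\le\varepsilon\eta^2\}\le3\sqrt\varepsilon.\tag{3}$$

**Lemma 2**
The success probability satisfies
$$\tfrac12-2(\eta/N)^{1/3}\le p\le\min\big\{\tfrac12,\;4(N/\eta)^{1/3}\big\}.$$

*Proof:* Success means $-2\theta'Z>\eta\|Z\|^2$, so $p\le1/2$ by symmetry. Put $\delta=(\eta/N)^{1/3}$. By Lemma 1(a),
$$p\ge\mathsf P\{-\theta'Z>\delta N\}-\mathsf P\{\eta\|Z\|^2>2\delta N\}\ge\tfrac12-\delta/\pi-\sqrt2\,\delta .$$
By Lemma 1(b),
$$p\le\mathsf P\{\|Z\|^2\le\delta^{-2}\}+\mathsf P\{-\theta'Z>\delta N/2\}\le\frac3\delta+\frac2{\pi\delta}.\qquad\square$$

The next lemma limits the mean speed of the EA in any direction $v$.

**Lemma 3**
For every $v\in\mathbb R^\ell$,
$$\big|\mathsf E[v'S]\big|\lesssim\eta\sum_jw_j\,|u_j'v|\,\log\Big(e+\frac{|a_j|}\eta\Big).$$

*Proof:* Replacing each $C_j$ by the mean of two independent copies changes neither side. Thus one may assume that all $w_j\le1/2$. Fix $j$ and put $d=\eta w_j$, $Y=dC_j$ and $W=Z-w_jC_ju_j$. It suffices to show that
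$$|\mathsf E[Y1_{\{D>0\}}]|\lesssim d\log(e+|a_j|/\eta).$$

One has $-D=Y^2+2bY+h$, where
$$b=a_j+\eta\,u_j'W,\qquad h=\|\theta+\eta W\|^2-\|\theta\|^2 .$$
Given $W$, either success is impossible, or it means that $Y$ lies between two real roots $y_1,y_2$ with $|y_1|\le|y_2|$. These satisfy $|y_1y_2|=|h|$ and $|y_2|\le2|b|+\sqrt{|h|}$. The variable $Y1_{\{D>0\}}$ is integrable, since $\log(1+\|W\|)$ is. Integration against the density $d/(\pi(d^2+y^2))$ gives
$$\big|\mathsf E[Y1_{\{D>0\}}\mid W]\big|=\frac d{2\pi}\log\frac{d^2+y_2^2}{d^2+y_1^2}\le\frac d\pi\log\Big|\frac{y_2}{y_1}\Big|\le\frac{2d}\pi\log\Big(1+\frac{2|b|}{\sqrt{|h|}}\Big).$$
Moreover,
$$1+\frac{2|b|}{\sqrt{|h|}}\le\Big(1+\frac{|a_j|}\eta\Big)\big(1+\|W\|\big)\Big(1+\frac{2\eta}{\sqrt{|h|}}\Big).$$
By Lemma 1, each of $\|W\|$ and $\eta/\sqrt{|h|}$ exceeds $r$ with probability at most $3/r$. Hence the logarithms of the last two factors have bounded expectations. □

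Since $g=\mathsf E[-2\theta'S-\|S\|^2]$, the choice $v=\theta$ shows that
$$g\lesssim G(\theta,\eta).\tag{4}$$
Lower bounds come from (3) and from mutations in which a single variable makes a long jump.

**Lemma 4**
With $\xi=\max\{\eta,N\}$,
$$g\ge\frac{p^3\eta^2}{72}\qquad\text{and}\qquad g\ge\frac\eta{64\pi}\sum_jw_j|a_j|\log_+\frac{a_j^2}{256\,\eta\,\xi}.$$

*Proof:* By (3), $D>p^2\eta^2/36$ with probability at least $p/2$. This proves the first bound.

For the second, fix $t\ge16\eta\xi$ and consider the indices $j$ with $a_j^2\ge16t$. Put $Y_j=\eta w_jC_j$, $W_j=Z-w_jC_ju_j$ and $x_j=2t/|a_j|$. Define the events
$$A_j=\{x_j\le-\operatorname{sign}(a_j)Y_j\le2x_j\},\qquad E_j=\{\theta'W_j\le0,\ \eta\|W_j\|\le\sqrt t\,\}.$$
Since $\eta w_j\le x_j$,
$$\frac{\eta w_j|a_j|}{8\pi t}\le\mathsf P(A_j)\le\frac{\eta w_j|a_j|}{4\pi t},$$
and in particular $\sum_j\mathsf P(A_j)\le1/8$. The event $E_j$ is independent of $A_j$, and $\mathsf P(E_j)\ge1/4$ by symmetry and Lemma 1(a).

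On $A_j\cap E_j$ one has $|Y_j|\le|a_j|/4$, and therefore
$$D\ge2|a_j||Y_j|-2Y_j^2-2t\ge\tfrac32|a_j||Y_j|-2t\ge t .$$
The events $A_j$ are independent, so Bonferroni's inequality gives
$$\mathsf P\{D\ge t\}\ge\frac14\sum_j\mathsf P(A_j)-\Big(\sum_j\mathsf P(A_j)\Big)^2\ge\frac\eta{64\pi t}\sum_{j:\,a_j^2\ge16t}w_j|a_j| .$$
Integration over $t\ge16\eta\xi$ completes the proof. □

The second bound will be used in two forms. The indices with $|a_j|\ge N/2$ contribute at least $N/2$ to $N$, so
$$g\ge\frac{\eta N}{128\pi}\log_+\frac N{1024\,\eta}\qquad\text{if }\eta\le N.\tag{5}$$
The inequality $\log_+(x/16)\ge\log(e+x)-3$ gives
$$g\ge\frac\eta{64\pi}\Big(\frac{G(\theta,\xi)}\xi-3N\Big)\qquad\text{for all }\eta>0.\tag{6}$$

## 3 Convergence Rates for Given Directions

### 3.1 Progress of the (1+1)–EA

Success-based step size control aims at a success probability bounded away from $0$ and $1/2$. In this range the expected gain is determined up to constants.

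**Theorem 1**
Fix $q\in(0,1/4)$. If $p\ge q$, then
$$g\gtrsim\frac\eta N\,R\ge\eta N\gtrsim\eta^2.$$
If $q\le p\le1/2-q$, then $\eta\asymp N$ and $g\asymp R$.

*Proof:* Let $p\ge q$. Lemma 2 gives $\eta\lesssim N$, so that $\xi\asymp N$. Next, $g\gtrsim\eta N$. This follows from (5) if $\eta\le N/4096$, and from the first bound of Lemma 4 otherwise. Since $G(\theta,\xi)\ge R$, inequality (6) now yields
$$\eta R/N\lesssim g+\eta N\lesssim g.$$

If also $p\le1/2-q$, then $\eta\gtrsim N$ by Lemma 2. Finally, (4) gives $g\lesssim G(\theta,\xi)\le(\xi/N)R\lesssim R$. □

For independent components one has $N=\|\theta\|_1/\ell$. By (2), the relative gain is then the expression $\|\theta\|_1^2/(\ell^2\|\theta\|^2)$ of [3], multiplied by an entropy factor between $1$ and $1+\log\ell$.

### 3.2 Progress of the (1,λ)–EA

The $(1,\lambda)$–EA moves to the best of $\lambda$ independent offspring. As in [3], its optimal convergence rate at $\theta$ is
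$$c(\theta)=\inf_{\eta>0}\ \mathsf E\Big[\min_{i\le\lambda}\|\theta+\eta Z_i\|^2\Big]\Big/\|\theta\|^2 .$$
No condition on the success probability is imposed here. The requirement $\lambda\ge3$ below is the one found in [3] for spherical Cauchy mutations.

**Theorem 2**
For fixed $\lambda\ge3$ and every $\theta\ne0$,
$$1-c(\theta)\asymp\Lambda(\theta)^2/\|\theta\|^2 .$$

*Proof:* Let $D^*$ be the largest of the $\lambda$ improvements. The positive part of $D^*$ has mean between $g$ and $\lambda g$. Its negative part has mean
$$I=\int_0^\infty\mathsf P\{D<-t\}^\lambda\,dt.$$
By (3) and $p\le1/2$, one has $\mathsf P\{D<-\eta^2/144\}\ge1/4$. By Lemma 1(a), for $t\ge\eta\xi$,
$$\mathsf P\{D<-t\}\le\mathsf P\{2\eta\,\theta'Z>t/2\}+\mathsf P\{\eta^2\|Z\|^2>t/2\}\lesssim\sqrt{\eta\xi/t}.$$
Since $\lambda\ge3$, it follows that $\eta^2\lesssim I\lesssim\eta\xi$.

The monotonicity properties of $G$ imply $G(\theta,\eta)\le\Lambda^2+\eta\Lambda$. Hence (4) gives
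$$\mathsf E[D^*]\le K(\Lambda^2+\eta\Lambda)-\eta^2/K\lesssim\Lambda^2$$
for every $\eta$, with a suitable constant $K$.

Conversely, $\mathsf E[D^*]\ge g-K\eta\xi$. For $\eta=\delta N$ with a sufficiently small constant $\delta$, inequality (5) gives $\mathsf E[D^*]\gtrsim N^2$. Now let $\varepsilon\in(0,1)$ be a small constant. If $\varepsilon\Lambda<N$, the bound just obtained suffices. Otherwise take $\eta=\varepsilon\Lambda$. Then $\xi=\eta$ and $G(\theta,\eta)/\eta\ge\Lambda$, so (6) gives
$$\mathsf E[D^*]\ge\frac\eta{64\pi}(\Lambda-3\eta)-K\eta^2\gtrsim\Lambda^2.\qquad\square$$

### 3.3 Running Time Under the Success Rule

An implementable algorithm does not know $N(\theta)$. Consider therefore the $(1+1)$–EA with the 1/5 success rule in the form of [16, 11]. For a fixed $\beta>0$,
$$\eta_{t+1}=\begin{cases}e^{4\beta}\,\eta_t&\text{after a success,}\\ e^{-\beta}\,\eta_t&\text{after a failure.}\end{cases}\tag{7}$$
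Let $T_\Delta$ be the first $t$ with $\|\theta_t\|^2\le10^{-\Delta}\|\theta_0\|^2$, and put
$$\rho=\min_{\|\theta\|=1}R(\theta),\qquad\nu=\min_{\|\theta\|=1}N(\theta).$$
By scale invariance one may assume that $\|\theta_0\|=1$.

**Theorem 3**
Let $\|\theta_0\|=1$ and let the step size follow (7).

(a) For all $\Delta\ge1$ and $\eta_0>0$, one has $\mathsf E[T_\Delta]\lesssim\Delta/\rho+|\log\eta_0|$.

(b) If $\eta_0\le1$, then $\mathsf P\{T_1\le n\}\lesssim\Lambda(\theta_0)\sqrt n$ for all $n$. In particular, $\mathsf E[T_1]\gtrsim\Lambda(\theta_0)^{-2}$.

Part (b) also holds for every step size rule that keeps $p\ge q$ at all times, for a fixed $q>0$.

*Proof:* (a) The argument uses a potential that penalizes an ill-adapted step size, in the manner of [11]. Put $r=10^{-\Delta/2}$. For a small constant $\kappa\in(0,1)$ define
$$M_t=\kappa\max\{N(\theta_t),\nu r\},\qquad\Psi_t=\log\frac{\max\{M_t,\eta_t\}^2}{\eta_t}\ge\log(\kappa\nu r).$$
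Consider a step $t<T_\Delta$, and condition on the past. Then $M_t=\kappa N(\theta_t)$ and $M_{t+1}\le M_t+\kappa\eta_t\|Z\|$. Put
$$X=\log(\eta_{t+1}/\eta_t),\qquad U=\log(1+\kappa e^\beta\|Z\|).$$
One has $\mathsf E[X]=\beta(5p-1)$. By Lemma 1(a), $\mathsf E[U]\le\beta/8$ if $\kappa$ is small enough. There are three cases.

1. *$\eta_t\le e^{-4\beta}M_t$.* For small $\kappa$, Lemma 2 gives $p\ge3/10$. Since $\max\{M_{t+1},\eta_{t+1}\}\le M_te^U$, the increment of $\Psi$ is at most $2U-X$. Its mean is at most $-\beta/4$.

2. *$p\le1/10$.* Lemma 2 gives $\eta_t\ge N/125$, which is at least $e^\beta M_t$ for small $\kappa$. Hence $M_{t+1}\le\eta_{t+1}e^U$, and the increment of $\Psi$ is at most $2U+X$. Its mean is again at most $-\beta/4$.

3. *Neither condition holds.* Then Theorem 1 gives $g\gtrsim R(\theta_t)\ge\rho\|\theta_t\|^2$. The increment of $\Psi$ is at most $9\beta+2U$, and its mean is at most $10\beta$.

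Fix $n$, put $T=\min\{T_\Delta,n\}$, and let $n_3$ count the steps $t<T$ of the third kind. The relative gains $1-\|\theta_{t+1}\|^2/\|\theta_t\|^2$ with $t<T$ sum to at most $\Delta\log10+1$, where the last step accounts for the $1$. Consequently $\mathsf E[n_3]\lesssim\Delta/\rho$. Summing the increments of $\Psi$ gives
$$\log(\kappa\nu r)\le\Psi_0-\tfrac\beta4\,\mathsf E[T-n_3]+10\beta\,\mathsf E[n_3].$$
Here $\Psi_0\le|\log\eta_0|$. Furthermore, $\rho\le\nu^2\log(e+1/\nu)\le2\nu\le2$, so that $\log(1/(\kappa\nu r))\lesssim\Delta/\rho$. The claim follows as $n\to\infty$.

(b) Write $N_t=N(\theta_t)$. The first step is to show that the step sizes have a bounded total budget:
$$\mathsf E\Big[\sum_{t\ge0}\big(\eta_t^2+\eta_tN_t\big)\Big]\lesssim1.\tag{8}$$
For a rule that keeps $p\ge q$, this follows from Theorem 1, because the gains sum to at most $1$.

For rule (7), choose $q\le1/10$ with $qe^{8\beta}+e^{-2\beta}<1$. If $p<q$, then the expected decrease of $\eta_t^2$ is $\gtrsim\eta_t^2$, and $\eta_t\ge N_t/125$. If $p\ge q$, then $g\gtrsim\eta_t^2+\eta_tN_t$, while $\eta_t^2$ grows by at most $e^{8\beta}\eta_t^2$. Hence, for a small constant $\varepsilon$, the nonnegative quantity $\|\theta_t\|^2+\varepsilon\eta_t^2$ has expected decrease $\gtrsim\eta_t^2+\eta_tN_t$ in both cases. This proves (8).

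Now put $v=\theta_0$ and $\Lambda_0=\Lambda(v)$. For $x,y\ge0$,
$$x\log(e+y)\le2x\log(e+\sqrt y)\le2x\log(e+x)+2\sqrt y .$$
Apply this with $x=|u_j'v|/\Lambda_0$ and $y=|u_j'\theta_t|/\eta_t$. The definition of $\Lambda_0$ and Jensen's inequality give
$$\sum_jw_j|u_j'v|\log\Big(e+\frac{|u_j'\theta_t|}{\eta_t}\Big)\le2\Lambda_0\Big(1+\sqrt{N_t/\eta_t}\Big).$$
By Lemma 3, the conditional expected decrease of $v'\theta_t$ is therefore $\lesssim\Lambda_0\sqrt{\eta_t^2+\eta_tN_t}$. The Cauchy–Schwarz inequality and (8) yield
$$\mathsf E[1-v'\theta_n]\lesssim\Lambda_0\sqrt n .$$
The variable $1-v'\theta_n$ is nonnegative, and it exceeds $1/2$ if $T_1\le n$. Markov's inequality completes the proof. □

In view of (1), Theorem 3 determines the worst-case time for one order of magnitude up to the factor $\log(e+1/\nu)$, for every Cauchy mutation.

## 4 Convergence Rates for Optimal Directions

It remains to find out how large $R$ and $\Lambda$ can be made on the whole unit sphere. The first lemma shows that a small surplus always leaves a slow location.

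**Lemma 5**
For every Cauchy mutation with surplus $k$ there is a unit vector $v$ with
$$\Lambda(v)\lesssim\frac{\sqrt{\min\{k,\ell\}}+\log\ell}{\ell}.$$

*Proof:* First let $k\le\ell/3$. Let $\Pi$ be the orthogonal projector of $\mathbb R^m$ onto the $\ell$-dimensional subspace of all vectors $(\sqrt{w_i}\,u_i'x)_{i\le m}$ with $x\in\mathbb R^\ell$. Since $\sum_j(1-\Pi_{jj})=k$ and $\sum_jw_j=1$, averaging provides an index $j$ with
$$w_j\le2/m\qquad\text{and}\qquad1-\Pi_{jj}\le2k/m\le1/2 .$$
Choose $x$ with $\sqrt{w_i}\,u_i'x=\Pi_{ij}$ for all $i$. Then $\|x\|\ge\Pi_{jj}/\sqrt{w_j}$, and $\sum_{i\ne j}\Pi_{ij}^2=\Pi_{jj}(1-\Pi_{jj})$. Thus $v=x/\|x\|$ satisfies
$$s^2:=\sum_{i\ne j}w_i(u_i'v)^2\le\frac{w_j(1-\Pi_{jj})}{\Pi_{jj}}\le\frac{8k}{\ell^2}.$$
Put $\sigma=4s+4\log(e+\ell)/\ell$. Using $\log(e+y)\le1+y$ for the terms with $i\ne j$, one obtains
$$G(v,\sigma)/\sigma\le w_j\log(e+\ell)+s+s^2/\sigma\le\sigma.$$
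Therefore $\Lambda(v)\le\sigma$.

Now let $k>\ell/3$. The matrix $\sum_iw_iu_iu_i'$ has trace $1$, so some unit vector $v$ satisfies $\sum_iw_i(u_i'v)^2\le1/\ell$. The same estimate applies, without an exceptional index. □

The matching construction keeps the coordinate axes and adds $k$ random directions. Let $B$ be an $\ell\times k$ matrix with independent standard normal entries and columns $b_i$. It is drawn once, before the run. With vectors $C\in\mathbb R^\ell$ and $\tilde C\in\mathbb R^k$ of independent standard Cauchy variables, put
$$Z=\frac1L\Big(C+\frac{B\tilde C}{\sqrt k}\Big),\qquad L=\ell+\frac1{\sqrt k}\sum_{i=1}^k\|b_i\|.\tag{9}$$
For $k=0$ put $Z=C/\ell$ and $L=\ell$. The analysis uses the following result of Plan and Vershynin.

**Lemma 6** ([17, Lemma 2.1])
Let $Q$ be a nonempty subset of the unit sphere, and let $\omega=\mathsf E[\sup_{\theta\in Q}|X'\theta|]$ for a standard normal vector $X$. For $u>0$,
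$$\mathsf P\Big\{\sup_{\theta\in Q}\Big|\frac{\|B'\theta\|_1}k-\sqrt{\frac2\pi}\Big|>\frac{4\omega}{\sqrt k}+u\Big\}\le2e^{-ku^2/2}.\qquad\square$$

Bounding the width $\omega$ is a standard route to the Garnaev–Gluskin theorem. The point here is that the entropy in (2) is precisely the quantity that controls this width.

**Lemma 7**
Let $0\le k\le\ell$. With probability at least $\max\{1/2,\,1-3e^{-k/60}\}$ over the choice of $B$, the mutation (9) satisfies
$$R(\theta)\gtrsim\frac{k+\log\ell}{\ell^2}\qquad\text{and}\qquad\Lambda(\theta)^2\gtrsim\frac{k+\log^2\ell}{\ell^2}$$
for all unit vectors $\theta$ simultaneously.

*Proof:* Let $k\ge1$. By Gaussian concentration, the Frobenius norm of $B$ is at most $2\sqrt{k\ell}$ except with probability $e^{-k\ell/2}$. In that case $\ell\le L\le3\ell$. Note that
$$N(\theta)=\big(\|\theta\|_1+\|B'\theta\|_1/\sqrt k\,\big)/L .$$
For a unit vector $\theta$ put $\pi_j=|\theta_j|/\|\theta\|_1$ and $H(\theta)=\sum_{j\le\ell}\pi_j\log(e+\ell\pi_j)\ge1$. Define
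$$Q=\{\theta:\ \|\theta\|=1,\ \|\theta\|_1^2\,H(\theta)\le10^{-4}k\}.$$
Outside $Q$ the coordinate axes alone are sufficient, since
$$R(\theta)\ge G\big(\theta,\|\theta\|_1/L\big)\ge\|\theta\|_1^2H(\theta)/L^2\gtrsim k/\ell^2 .$$

The set $Q$ is empty if $k<10^4$. Otherwise put $V=\ell^{-1}\sum_j\exp(X_j^2/4)\ge1$. Jensen's inequality gives the entropy inequality
$$\tfrac14\sum_j\pi_jX_j^2\le\sum_j\pi_j\log(\ell\pi_j)+\log V .$$
Hence, for $\theta\in Q$,
$$(X'\theta)^2\le\|\theta\|_1^2\sum_j\pi_jX_j^2\le4\|\theta\|_1^2\big(H(\theta)+\log V\big)\le4\cdot10^{-4}k\,(1+\log V).$$
Since $\mathsf E[V]=\sqrt2$, it follows that $\omega^2\le6\cdot10^{-4}k$, and thus $4\omega/\sqrt k<0.1$.

Apply Lemma 6 with $u=0.19$. Except with probability $2e^{-k/60}$, one has $\|B'\theta\|_1\ge k/2$ on all of $Q$. Then $R\ge N^2\ge k/(36\ell^2)$ on $Q$. Altogether $\Lambda^2\ge R\gtrsim k/\ell^2$ on the whole sphere. The total failure probability is at most $3e^{-k/60}$, and it is at most $e^{-1}$ when $k<10^4$.

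The logarithmic terms come from the axes alone, and this part also covers $k=0$. The coordinates with $|\theta_j|\ge1/(2\sqrt\ell)$ satisfy $\sum|\theta_j|\ge\sum\theta_j^2\ge3/4$. Thus, for $\sigma\le2(\log\ell)/\ell$,
$$\frac{G(\theta,\sigma)}\sigma\ge\frac1{4\ell}\log\Big(e+\frac{\sqrt\ell}{4\log\ell}\Big)\ge\varepsilon\,\frac{\log\ell}\ell$$
with an absolute constant $\varepsilon\in(0,1)$. The choice $\sigma=1/L\le N$ gives $R\gtrsim(\log\ell)/\ell^2$. The choice $\sigma=\varepsilon(\log\ell)/\ell$ gives $\Lambda\ge\sigma$. □

The question posed in the introduction can now be answered. For a Cauchy mutation $Z$, let $\tau(Z)$ be the supremum of $\mathsf E[T_1]$ under rule (7) over all starting points with $\|\theta_0\|=\eta_0=1$.

**Theorem 4**
Let $0\le k\le\ell$, and let $Z$ range over all Cauchy mutations in $\mathbb R^\ell$ with surplus $k$.

(a) For the $(1+1)$–EA with rule (7) and fixed $\beta>0$,
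$$\frac{\ell^2}{k+\log^2\ell}\ \lesssim\ \inf_Z\tau(Z)\ \lesssim\ \frac{\ell^2}{k+\log\ell}.$$
In particular, $\inf_Z\tau(Z)\asymp\ell^2/k$ for $\log^2\ell\le k\le\ell$.

(b) For the $(1,\lambda)$–EA with fixed $\lambda\ge3$,
$$\sup_Z\ \inf_{\theta\ne0}\big(1-c(\theta)\big)\asymp\frac{k+\log^2\ell}{\ell^2}.$$

(c) With the probability stated in Lemma 7, the mutation (9) attains the order in (b). Under rule (7) it then also satisfies
$$\mathsf E[T_\Delta]\lesssim\frac{\Delta\,\ell^2}{k+\log\ell}+\Big|\log\frac{\eta_0}{\|\theta_0\|}\Big|$$
for all $\theta_0\ne0$, $\eta_0>0$ and $\Delta\ge1$.

*Proof:* Lemma 7, combined with Theorems 2 and 3(a), proves (c). This gives the upper bound in (a) and the lower bound in (b). For the converse bounds, take the vector $v$ of Lemma 5 as the starting point in Theorem 3(b) and as the location in Theorem 2. □

The same argument shows that $\tau(Z)\gtrsim\ell$ for $k>\ell$. Hence $2\ell$ variables already achieve the best order available in the family.

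The placement of the directions matters. Let $\ell=4^r$, let $F$ be the orthogonal Walsh–Hadamard matrix, and consider $Z=(C+F\tilde C)/(2\ell)$, which has surplus $\ell$. Let $v$ be the normalized indicator of an $r$-dimensional subspace of $\mathbb F_2^{2r}$. Both $v$ and $F'v$ have $\sqrt\ell$ nonzero entries, each of modulus $\ell^{-1/4}$. Therefore
$$G(v,\sigma)/\sigma=\ell^{-3/4}\log(e+\ell^{-1/4}/\sigma),$$
so that $\Lambda(v)\le\ell^{-3/4}\log(e+\ell)$. By Theorem 3(b), this natural deterministic choice has $\tau(Z)\gtrsim\ell^{3/2}/\log^2\ell$, whereas the same number of random directions gives $\tau(Z)\asymp\ell$.

## 5 Conclusions

Linear scaling on the sphere function does not require a Cauchy mutation to be spherically symmetric. It requires a surplus of independent variables proportional to the dimension, and a well-placed surplus of this size is enough. Between $k=\log^2\ell$ and $k=\ell$, doubling the surplus doubles the best worst-case speed, up to constants. This holds for the $(1+1)$–EA with the success rule and for the one-step progress of the $(1,\lambda)$–EA with optimal step size. The case $k=0$ shows that no fixed linear transformation of $\ell$ independent Cauchy variables avoids a nearly quadratic worst case for these algorithms.

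The construction (9) retains the axis-parallel jumps that motivate independent components, and its extra directions carry only a share $O(\sqrt{k/\ell})$ of the total weight. No attempt has been made to optimize the constants, so the results do not say from which dimension the gain becomes visible in practice.

Three limitations remain. For $k<\log^2\ell$, the bounds of Theorem 4(a) differ by a factor of up to $\log\ell$. The lower bound on the running time does not cover arbitrary step size rules that operate at vanishing success probabilities. Finally, that bound is proved only for the first order of magnitude from the worst starting point. Whether the same order governs the long-run rate for every choice of directions is left open.

## References

[1] I. Rechenberg. *Evolutionsstrategie*. Frommann-Holzboog, Stuttgart, 1973.

[2] X. Yao and Y. Liu. Fast evolution strategies. In *Evolutionary Programming VI*, pages 151–161. Springer, Berlin, 1997.

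[3] G. Rudolph. Local convergence rates of simple evolutionary algorithms with Cauchy mutations. *IEEE Transactions on Evolutionary Computation*, 1(4):249–258, 1997.

[4] G. Rudolph. Asymptotical convergence rates of simple evolutionary algorithms under factorizing mutation distributions. In *Artificial Evolution (AE '97)*. Springer, Berlin, 1998.

[5] N. Hansen, F. Gemperle, A. Auger, and P. Koumoutsakos. When do heavy-tail distributions help? In *Parallel Problem Solving from Nature—PPSN IX*, pages 62–71. Springer, Berlin, 2006.

[6] J. de Nobel, D. Vermetten, H. Wang, A. V. Kononova, G. Rudolph, and T. Bäck. Abnormal mutations: Evolution strategies don't require Gaussianity. In *Proceedings of GECCO 2025*, pages 701–709. ACM, 2025.

[7] G. Samorodnitsky and M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman and Hall, New York, 1994.

[8] A. Obuchowicz and P. Prętki. Isotropic symmetric α-stable mutations for evolutionary algorithms. In *Proceedings of the IEEE Congress on Evolutionary Computation*, 2005.

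[9] A. Obuchowicz and P. Prętki. Self-adaptive stable mutation based on discrete spectral measure for evolutionary algorithms. *Journal of Telecommunications and Information Technology*, no. 4, 2011.

[10] J. Jägersküpper. Algorithmic analysis of a basic evolutionary algorithm for continuous optimization. *Theoretical Computer Science*, 379(3):329–347, 2007.

[11] Y. Akimoto, A. Auger, and T. Glasmachers. Drift theory in continuous search spaces: Expected hitting time of the (1+1)-ES with 1/5 success rule. In *Proceedings of GECCO 2018*. Corrected version: arXiv:1802.03209.

[12] D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. arXiv:2209.12467, 2022.

[13] M. Dodangeh, L. N. Vicente, and Z. Zhang. On the optimal order of worst case complexity of direct search. *Optimization Letters*, 10(4):699–708, 2016.

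[14] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41(2):334–351, 1977.

[15] A. Yu. Garnaev and E. D. Gluskin. On widths of the Euclidean ball. *Doklady Akademii Nauk SSSR*, 277(5):1048–1052, 1984.

[16] S. Kern, S. D. Müller, N. Hansen, D. Büche, J. Ocenasek, and P. Koumoutsakos. Learning probability distributions in continuous evolutionary algorithms—a comparative review. *Natural Computing*, 3(1):77–112, 2004.

[17] Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete & Computational Geometry*, 51(2):438–461, 2014.
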